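\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Imposing consolidated periods in cooperative lot-sizing:\\ a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative lot-sizing situation, a period is consolidated if every
coalition containing a certain firm sets up in that period. Guardiola, Meca and
Puerto study the situations whose optimal plans use only such periods. We ask
what it costs to impose this property when it fails. The price of consolidation
is the least factor by which coalitional costs must be allowed to rise. Consider
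$n\ge3$ firms with positive setup costs. Suppose that each cost coefficient
varies across firms by a factor of at most $\gamma$, and that the setup costs of
the grand coalition vary over time by a factor of at most $\kappa$. When the
grand coalition has no speculative motives, we prove that the worst price over
all horizons and demands is
$\Theta\bigl(\gamma\min\{(\kappa n)^{1/3},\sqrt n\}\bigr)$. For fixed $\gamma$
and $\kappa$ it is $\Theta(n^{1/3})$, with or without speculative motives. The
upper bounds hold even if each firm commits to one calendar and each coalition
pays for the union of its members' calendars. Equal division of setup costs is
then population monotonic.
\end{abstract}

\section{Introduction}

The lot-sizing model of Wagner and Whitin (1958), extended to backlogging by
Zangwill (1969), balances the fixed cost of ordering against the cost of meeting
demand early or late. Firms that order together save on fixed costs, and they
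must then agree on how to divide the bill. Van den Heuvel et al.\ (2007) prove
that, with common costs and no backlogging, the resulting game has a nonempty
core. Chen and Zhang (2016) compute core allocations by duality, allowing
backlogging and concave ordering costs. Xu and Yang (2009) give a
cross-monotonic method that recovers part of the cost under a weak triangle
inequality. Guardiola et al.\ (2009) treat firms that have different
technologies and no setup costs.

Guardiola et al.\ (2021) combine setup costs and different technologies in the
class of setup-inventory games (SI-games). They call a period
\emph{consolidated} if there is a firm such that every coalition containing it
orders in that period. For situations in which all ordering periods are
consolidated, they propose an allocation that divides each setup cost equally
among the firms that would incur it alone.

In that work consolidation is a hypothesis on the optimal plans, and it can fail
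with only two periods. It can also be read as a clause in a contract: a firm
brings certain ordering dates with it, and any consortium that it joins honors
them. In this paper we ask how expensive such a clause is when the dates are
chosen as well as possible. We compare what each coalition pays under the clause
with its optimal cost, and we call the best achievable bound on this ratio the
\emph{price of consolidation}. To our knowledge the question has not been
considered before.

The closest results concern universal set cover, where each element is assigned
to a set before it is known which elements have to be covered. For $n$ elements,
Jia et al.\ (2005) obtain a ratio of $O(\sqrt{n\log n})$ and a lower bound of
$\Omega(\sqrt n)$. Grandoni et al.\ (2013) obtain logarithmic ratios on average,
when the elements are random. Ezra et al.\ (2024, Lemma 2.2 and Theorem 2.3)
deduce from the first result that, for every monotone subadditive function $c$
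on $n$ elements, there is a partition such that the parts meeting any set $S$
have total cost $O(\sqrt{n\log n})\,c(S)$. They improve this to the optimal
$O(\sqrt n)$ for two special classes of functions. If each firm receives an
optimal calendar of its part, the general bound gives a price of consolidation
of $O(\sqrt{n\log n})$ for firms with common costs.

Our contribution is to determine the order of the price. Let $\gamma$ bound the
ratio between the costs of different firms, and let $\kappa$ bound the ratio
between the setup costs of the grand coalition in different periods. For
$n\ge3$ firms, positive setup costs and a grand coalition without speculative
motives, the worst price lies between
\[
\frac{\gamma}{14}\min\{(\kappa n)^{1/3},\sqrt n\}
\qquad\text{and}\qquad
200\,\gamma\min\{(\kappa n)^{1/3},\sqrt n\}
\]
(Theorems \ref{lower} and \ref{upper}). With speculative motives it is at most
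$200\gamma\kappa n^{1/3}$ (Corollary \ref{general}). So for fixed $\gamma$ and
$\kappa$, and in particular in the classical model with common stationary costs,
the exponent is $1/3$ and not the $1/2$ of set cover. The upper bounds do not
depend on the horizon, and they hold for all coalitions simultaneously. They are
existence results, and we have not optimized the constants.

The construction adapts three known ideas: the ranking of points used for online
hitting sets (Even and Smorodinsky, 2014), the opening of facilities at random
in proportion to service cost (Meyerson, 2001), and the counting of sets by
enclosing them in a few small containers (Kleitman and Winston, 1982).

\section{Model}

An \emph{SI-situation} consists of a set of firms $N=\{1,\dots,n\}$, periods
$1,\dots,T$, and the following data for each firm $i$ and period $t$:
\begin{itemize}
\item a nonnegative integer demand $d^i_t$;
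\item a setup cost $k^i_t$, assumed positive throughout this paper;
\item nonnegative unit costs $p^i_t$ of purchasing, $h^i_t$ of holding stock
from $t$ to $t+1$, and $b^i_t$ of carrying a backlog from $t$ to $t+1$.
\end{itemize}
A coalition is a nonempty set $S\subseteq N$. Its demand is
$d^S_t=\sum_{i\in S}d^i_t$, and each of its costs $k^S_t,p^S_t,h^S_t,b^S_t$ is
the minimum over its members. A unit ordered in period $s$ for period $t$ costs
\[
C^S_{st}=
\begin{cases}
p^S_s+\sum_{r=s}^{t-1}h^S_r & \text{if } s\le t,\\[2pt]
p^S_s+\sum_{r=t}^{s-1}b^S_r & \text{if } s>t.
\end{cases}
\]

A \emph{calendar} is a set $Y$ of periods. A coalition that follows $Y$ pays the
setup cost of every period in $Y$, whether or not it buys anything then, and it
serves each demand from the cheapest of these periods. Its cost is
\[
F_S(Y)=\sum_{s\in Y}k^S_s+\sum_{t:\,d^S_t>0}d^S_t\min_{s\in Y}C^S_{st},
\]
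where a minimum over the empty set is $+\infty$. The \emph{SI-game} $(N,c)$ is
given by $c(S)=\min_YF_S(Y)$ and $c(\varnothing)=0$.

The \emph{reduced situation} has the same demands, but every firm has the costs
of $N$. We write $\widetilde F_S$ and $\widetilde c$ for its cost functions.

\section{The price of consolidation}

We first extend the notion of a consolidated period to calendars that need not
be optimal.

\begin{definition}
A \emph{scheme} assigns a calendar $Y^S$ to each coalition $S$. Its
\emph{ratio} is the least $\alpha\ge1$ such that $F_S(Y^S)\le\alpha c(S)$ for
all $S$, or $+\infty$ if there is none. Firm $i$ \emph{sponsors} period $t$ if
$t\in Y^S$ whenever $i\in S$. The scheme is
\begin{itemize}
\item \emph{consolidated} if every period of every $Y^S$ has a sponsor in $N$;
\item \emph{fully consolidated} if $Y^S=\bigcup_{i\in S}Y^{\{i\}}$ for all $S$.
\end{itemize}
The \emph{price of consolidation} of a situation is the least ratio of a
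consolidated scheme.
\end{definition}

The price equals $1$ exactly when optimal plans can be chosen so that the
situation is consolidated in the sense of Guardiola et al.\ (2021, Definition
5.1). Every fully consolidated scheme is consolidated. We prove the lower bound
for the weaker requirement and the upper bounds for the stronger one.

\begin{example}
There are seven identical firms and two periods. Each firm has demand $(0,1)$,
setup costs $(1,4)$, $p=0$ and $h=b=1$. The costs are as follows.
\[
\begin{array}{|c||c|c|c|c|c|c|c|}
\hline
|S| & 1&2&3&4&5&6&7\\ \hline
F_S(\{1\}) & 2&3&4&5&6&7&8\\ \hline
F_S(\{2\}) & 4&4&4&4&4&4&4\\ \hline
c(S) & 2&3&4&4&4&4&4\\ \hline
\end{array}
\]
If a consolidated scheme ever uses period $2$, then its sponsor pays at least
$4$ when alone. Otherwise the grand coalition pays at least $8$. The scheme
$Y^S=\{2\}$ has ratio $2$, so the price of consolidation is $2$.
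\end{example}

Our bounds depend on two measures of how much costs vary.

\begin{definition}
Let $\gamma,\kappa\ge1$. A situation has \emph{type} $(\gamma,\kappa)$ if each
cost coefficient of each firm is at most $\gamma$ times the corresponding
coefficient of $N$, and $\max_tk^N_t\le\kappa\min_tk^N_t$. It is
\emph{non-speculative} if
\[
p^N_{t+1}\le p^N_t+h^N_t\quad\text{and}\quad p^N_t\le p^N_{t+1}+b^N_t
\qquad(1\le t<T).
\]
\end{definition}

For example, a situation with constant purchasing costs is non-speculative. From
now on we write
\[
\rho=\min\{(\kappa n)^{1/3},\sqrt n\}.
\]
The lower bound repeats the dilemma of the example at several dates, with a
different group of firms at each date.

\begin{theorem}\label{lower}
For all $n\ge3$ and $\gamma,\kappa\ge1$ there is a non-speculative SI-situation
of type $(\gamma,\kappa)$ with $n$ firms whose price of consolidation is at
least $\gamma\rho/14$. If $\gamma=\kappa=1$, its costs are the same for all
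firms and all periods.
\end{theorem}

\begin{proof}
Put
\[
n'=n-2,\quad \kappa'=\min\{\kappa,\sqrt{n'}\},\quad
J=\lfloor(n'/\kappa'^2)^{1/3}\rfloor\ge1,\quad r=\lfloor n'/J\rfloor .
\]
Let $t_j=1+3^j$ for $j=1,\dots,J$, and let $T=t_J$. There are $J$ groups of $r$
firms. A firm in group $j$ has demand $3^{J-j}$ in period $t_j$ and no other
demand. The remaining firms have no demand. There are at least two of them, and
we select two, $i_1$ and $i_2$.

Define base costs by $p=0$, $h=b=1/(J3^J)$, $k_1=1$ and $k_t=\kappa'$ for $t>1$.
Every coefficient of every firm is $\gamma$ times its base value, with two
exceptions. Firm $i_1$ has the base setup costs. Firm $i_2$ has the base values
of $h$, $b$ and $k_1$. The grand coalition thus has the base costs, and the
situation is non-speculative and of type $(\gamma,\kappa)$.

Consider a consolidated scheme with finite ratio $\alpha$. A firm without demand
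has $c(\{i\})=0$, so it sponsors no period. The windows
$W_j=\{s:|s-t_j|<3^j/2\}$ are pairwise disjoint and do not contain period $1$.

Suppose first that some $W_j$ meets no calendar of the scheme. Let $S$ consist
of group $j$ and $i_1$. Ordering in $t_j$ gives $c(S)\le\kappa'$, whereas
\[
F_S(Y^S)\ge r\,3^{J-j}\cdot\frac{\gamma}{J3^J}\cdot\frac{3^j}{2}
=\frac{\gamma r}{2J}.
\]
Since $r\ge n'/(2J)\ge J^2\kappa'^2/2$, we get $\alpha\ge\gamma J\kappa'/4$.

Otherwise each window contains a sponsored period. Let $S$ consist of one
sponsor for each window, together with $i_2$. Then $i_1\notin S$, so
$F_S(Y^S)\ge\gamma J\kappa'$. At most $J$ members of $S$ have demand, and each
can be served from period $1$ at cost $1/J$. Hence $c(S)\le2$ and
$\alpha\ge\gamma J\kappa'/2$.

Finally, $n'\ge n/3$ gives
$J\kappa'\ge\frac12(\kappa'n')^{1/3}\ge\rho/(2\sqrt3)$, and $8\sqrt3<14$.
\end{proof}

The two firms that contribute only technology serve to obtain the factor
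$\gamma$. They play no role when $\gamma=1$.

\section{Fully consolidated schemes}

We now construct a scheme that matches this bound up to a constant. The calendar
of a firm will have three parts. The first contains periods that the firm values
highly on its own. The second is common to all firms, and it serves the large
groups of firms that are satisfied by a few dates. Among the remaining firms
there are few coalitions of any given cost, and this allows us to choose the
third part at random.

Until Theorem \ref{upper} we work in the reduced situation of a non-speculative
situation of type $(\gamma,\kappa)$, and we omit the superscripts on costs. We
assume $n\ge2$ and discard the firms without demand, so at most $n$ firms
remain. We scale all costs so that $1\le k_t\le\kappa$, and write
$k(Y)=\sum_{t\in Y}k_t$. For a family of calendars $(A_i)$ we write
$A_S=\bigcup_{i\in S}A_i$.

We express variable costs through intervals, as is customary in the absence of
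speculative motives (see Pochet and Wolsey, 1994). An \emph{interval} is a
nonempty set of consecutive periods. For a nonnegative weight function $w$ on
the intervals, we use the following notation:
\begin{itemize}
\item $\|w\|$ is the total weight;
\item $w[x]$ is the weight of the intervals that contain period $x$;
\item $w\langle K\rangle$ is the weight of the intervals contained in $K$;
\item $w\setminus Y$ is obtained from $w$ by giving weight zero to the intervals
that meet $Y$.
\end{itemize}

The cost $C_{st}$ is nonincreasing in $s$ for $s\le t$ and nondecreasing for
$s\ge t$. Thus $I_t(\theta)=\{s:C_{st}\le\theta\}$ is an interval for each
$\theta\ge p_t$. Define
\[
w_i(I)=\sum_{t:\,d^i_t>0}d^i_t\int_{p_t}^{\infty}
\mathbf 1\{I_t(\theta)=I\}\,d\theta,
\qquad w_S=\sum_{i\in S}w_i .
\]
The whole horizon has infinite weight, and all other weights are finite. Since
$I_t(\theta)$ misses $Y$ exactly when $\theta<\min_{s\in Y}C_{st}$,
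\begin{equation}\label{form}
\widetilde F_S(Y)=\sum_tp_td^S_t+k(Y)+\|w_S\setminus Y\| .
\end{equation}
The first term does not depend on $Y$, so we study
\[
g(S)=\min_Y\bigl(k(Y)+\|w_S\setminus Y\|\bigr).
\]
A minimizer is called \emph{optimal for} $S$. The function $g$ is monotone and
subadditive, and $g(S)\ge1$ for $S\ne\varnothing$.

The \emph{class} $\cl(t)$ of a period is the integer $j\ge0$ with
$2^{j-1}<k_t\le2^j$. The first lemma collects three facts that we use
repeatedly.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] Let $\lambda\ge1$. If $w\le w_S$ and $w[x]\le\lambda k_x$ for all
$x$, then $\|w\|\le\lambda g(S)$.
\item[(ii)] Let $\lambda>0$. If $Z$ minimizes
$\lambda k(Z)+\|w\setminus Z\|$, then $k(Z)\le\|w\|/\lambda$ and
$(w\setminus Z)[x]\le\lambda k_x$ for all $x$.
\item[(iii)] For every calendar $Z$ there is a calendar $M$ with
$\sum_{y\in M}2^{\cl(y)}\le8k(Z)$ such that every interval $K$ meeting $Z$
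contains an element of $M$ of class $\min_{t\in K}\cl(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $X$ is optimal for $S$, then
$\|w\|\le\sum_{x\in X}w[x]+\|w_S\setminus X\|\le\lambda g(S)$.

(ii) Compare $Z$ with $\varnothing$ and with $Z\cup\{x\}$.

(iii) For each $z\in Z$ and each $j\le\cl(z)$, put in $M$ the nearest period of
class $j$ at or before $z$ and the nearest one at or after $z$, when they exist.
The contribution of $z$ to the sum is at most $4\cdot2^{\cl(z)}\le8k_z$. Let
$z\in K\cap Z$, and let $t\in K$ have least class. Then $\cl(t)\le\cl(z)$, so
$M$ contains a period of class $\cl(t)$ between $z$ and $t$, endpoints included.
\end{proof}

The next lemma gives the first part of each calendar. Once it is in place, no
further period is worth more to a single firm than $6/\rho$ times its setup
cost. The firms' choices have to be coordinated, since otherwise firms with
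similar needs could select many different dates.

\begin{lemma}\label{own}
There are nonempty calendars $A_i$ such that, for all firms $i$, periods $x$ and
coalitions $S$,
\[
(w_i\setminus A_i)[x]\le\frac{6k_x}{\rho}
\qquad\text{and}\qquad
k(A_S)\le72\rho\,g(S).
\]
\end{lemma}

\begin{proof}
Divide the firms into bands $N_a=\{i:n^a\le g(\{i\})<n^{a+1}\}$, $a\ge0$. If
$N_a$ is the highest band meeting $S$, each member of $S$ in a band below
$N_{a-1}$ has $g(\{i\})\le g(S)/n$. By monotonicity and subadditivity,
$\sum_{a'}g(S\cap N_{a'})\le3g(S)$. It therefore suffices to treat one band
$N_a$ and to prove $k(A_S)\le24\rho g(S)$ for $S\subseteq N_a$.

\emph{Construction.} For $i\in N_a$, let $Z_i$ minimize
$k(Z_i)/\rho+\|w_i\setminus Z_i\|$. The minimum is at most $g(\{i\})$, because
$\rho\ge1$. Hence $Z=\bigcup_{i\in N_a}Z_i$ satisfies
\begin{equation}\label{Zsize}
k(Z)\le\rho n^{a+2}\le\rho n^2g(S)\qquad(\varnothing\ne S\subseteq N_a).
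\end{equation}
Take $M$ from Lemma \ref{basic}(iii), and let $M_j$ be the set of its periods of
class $j$. Number the elements of $M_j$ chronologically as $1,2,\dots$. The
\emph{rank} of an element is the exponent of $2$ in its number. Between two
elements of $M_j$ of equal rank there is one of higher rank. So, for an interval
$K$ that meets $Z$ and has least class $j$, the nonempty set $K\cap M_j$ has a
unique element of highest rank. We denote it by $f(K)$.

Call $y$ a \emph{candidate} of firm $i$ if $y=f(K)$ for an interval $K$ that
meets $Z$ and satisfies $w_i\langle K\rangle\ge k_y/\rho$. Let $A_i$ minimize
$k(A)/\rho+\|w_i\setminus A\|$ over the sets $A$ of candidates of $i$. The whole
horizon has infinite weight, so a candidate exists and $A_i\ne\varnothing$.

\emph{The first inequality.} Fix $x$. Among the candidates of $i$ of class at
most $\cl(x)$, let $U$ contain the nearest one at or before $x$ and the nearest
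one at or after $x$, when they exist. Then $k(U)\le4k_x$. Comparing $A_i$ with
$A_i\cup U$ shows that the intervals that meet $U$ and miss $A_i$ have
$w_i$-weight at most $4k_x/\rho$.

It remains to bound the weight of the intervals that contain $x$ and miss $U$.
If there are any, they lie in the largest interval $K\ni x$ that has no
candidate of $i$ of class at most $\cl(x)$. If $K$ misses $Z$, their weight is
at most $(w_i\setminus Z_i)[x]\le k_x/\rho$, by Lemma \ref{basic}(ii). If $K$
meets $Z$, then $f(K)$ has class at most $\cl(x)$ and is therefore not a
candidate. In this case $w_i\langle K\rangle<k_{f(K)}/\rho\le2k_x/\rho$. The
first inequality follows.

\emph{The second inequality.} Let $X$ be optimal for $S\subseteq N_a$, and put
\[
P=\{f(K):K\text{ is an interval meeting both }Z\text{ and }X\}.
\]
Suppose that $K$ and $K'$ meet $Z$ and contain the same $x\in X$, and that
$f(K)$ and $f(K')$ have the same class and rank. Then $f(K)=f(K')$, since
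otherwise the interval $K\cup K'$ would contain an element of $M$ of that class
and of higher rank. Also $\cl(f(K))\le\cl(x)$.

Let $L=\lceil2\log_2n\rceil$. By the previous paragraph, the elements of $P$ of
rank less than $L$ cost at most
$L\sum_{x\in X}\sum_{j\le\cl(x)}2^j\le4Lk(X)$. The other elements cost at most
$\sum_j2^j|M_j|/2^L\le8k(Z)/n^2$. As $n\le\rho^3$, we have
$L\le6\log_2\rho+1\le4\rho$. With \eqref{Zsize}, this gives
\begin{equation}\label{Pcost}
k(P)\le16\rho\,k(X)+8\rho\,g(S).
\end{equation}

Call a maximal interval that misses $X$ a \emph{gap}, and fix $i\in S$. If
$y\in A_i\setminus P$, the interval that makes $y$ a candidate misses $X$. Hence
$y$ lies in a gap $G$, and $k_y\le\rho\,w_i\langle G\rangle$. We use this bound
for the first and the last element of $A_i\setminus P$ in $G$.

For any other element $y$ of $A_i\setminus P$ in $G$, compare $A_i$ with
$A_i\setminus\{y\}$. This shows that the intervals $I$ with $I\cap A_i=\{y\}$
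have $w_i$-weight at least $k_y/\rho$. They lie in $G$, and they are different
for different $y$. These other elements thus cost at most
$\rho\,w_i\langle G\rangle$ together. Summing over the gaps, we get
$k(A_i\setminus P)\le3\rho\|w_i\setminus X\|$. By \eqref{Pcost},
\[
k(A_S)\le16\rho\,k(X)+8\rho\,g(S)+3\rho\|w_S\setminus X\|\le24\rho\,g(S).
\qedhere
\]
\end{proof}

Put $u_i=w_i\setminus A_i$, $u_S=\sum_{i\in S}u_i$ and $\mu_i=\|u_i\|$. These
are finite, since $A_i\ne\varnothing$. When $\kappa\ge\sqrt n$, the calendars
$A_i$ will be enough. In the next two lemmas we assume $\kappa<\sqrt n$, so that
$\rho^3=\kappa n$, and we set
\[
\varepsilon=\frac{\kappa}{\rho}=\frac{\rho^2}{n},
\qquad
m=\frac n\rho=\frac\rho\varepsilon .
\]
Note that $\sqrt2\le\sqrt n<m\le\rho^2$. We now construct the common part of the
calendars.

\begin{lemma}\label{common}
There are a calendar $B$ with $k(B)\le2\rho$ and a division of the firms into
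\emph{settled} and \emph{active} firms such that:
\begin{itemize}
\item[(i)] $\|u_S\setminus B\|\le\rho\,g(S)$ for every coalition $S$ of settled
firms;
\item[(ii)] $\mu_i>\varepsilon$ for every active firm $i$;
\item[(iii)] for every integer $\beta\ge1$, at most $e^{10m\beta}$ coalitions
$S$ of active firms satisfy $g(S)\le\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with all firms active and $B_0=\varnothing$. For a calendar $X$, possibly
empty, let
\[
H(X)=\{i\text{ active}:\|u_i\setminus X\|\le\varepsilon\}.
\]
As long as some $X$ has $H(X)\ne\varnothing$ and $|H(X)|\ge m\,k(X)$, add $X$ to
$B_0$ and declare the firms in $H(X)$ settled. Each firm is settled at most
once, so the procedure stops with $k(B_0)\le n/m=\rho$. At that point
\begin{equation}\label{container}
|H(X)|\le m\,k(X)\quad\text{for every calendar }X.
\end{equation}
The case $X=\varnothing$ gives (ii).

Let $w$ be the sum of $u_i\setminus B_0$ over the settled firms. Then
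$\|w\|\le n\varepsilon=\rho^2$. Lemma \ref{basic}(ii), with $\lambda=\rho$,
gives a calendar $B_1$ with $k(B_1)\le\rho$ and
$(w\setminus B_1)[x]\le\rho k_x$ for all $x$. Take $B=B_0\cup B_1$. Then (i)
follows from Lemma \ref{basic}(i).

For (iii), let $R=\{i:g(\{i\})\le\beta\}$. Every coalition to be counted is
contained in $R$, so we may assume $R\ne\varnothing$. Let $Z$ be optimal for
$R$. Then $k(Z)\le n\beta$, and $(w_R\setminus Z)[x]\le k_x$ for all $x$. Take
$M$ from Lemma \ref{basic}(iii), so that $|M|\le8n\beta$.

Let $S$ be a coalition of active firms with $g(S)\le\beta$, and let $X$ be
optimal for $S$. For each $x\in X$, select among the elements of $M$ of class at
most $\cl(x)$ the nearest one at or before $x$ and the nearest one at or after
$x$, when they exist. The selected periods form a set $X'\subseteq M$ with
$|X'|\le2\beta$ and $k(X')\le4\beta$. By the choice of $M$, an interval that
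meets both $X$ and $Z$ also meets $X'$. Hence
\[
\|u_S\setminus X'\|\le\|w_S\setminus X\|+\sum_{x\in X}(w_R\setminus Z)[x]
\le g(S)\le\beta .
\]
It follows that $|S\setminus H(X')|\le\beta/\varepsilon$. Moreover,
$|H(X')|\le4m\beta$ by \eqref{container}.

We can describe $S$ by giving $X'$, $S\cap H(X')$ and $S\setminus H(X')$. The
number of such descriptions is at most
\[
(4en)^{2\beta}\cdot2^{4m\beta}\cdot(n+1)^{\beta/\varepsilon}.
\]
From $n<m^2$ we get $2\ln(4en)\le5m$. From $n\le\rho^3$ we get
$\ln(n+1)\le2\rho$, that is, $\varepsilon^{-1}\ln(n+1)\le2m$. As $4\ln2<3$, the
product is at most $e^{10m\beta}$.
\end{proof}

The third part is random. Its setup cost will be bounded for every outcome. Its
variable cost will be too large for a given coalition with a probability that is
small compared with the count just obtained.

\begin{lemma}\label{random}
There are calendars $D_i$ for the active firms such that, for every coalition
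$S$ of active firms,
\[
k(D_S)\le72\rho\,g(S)
\qquad\text{and}\qquad
\|u_S\setminus D_S\|\le53\rho\,g(S).
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $E_j$ be the set of active firms with
$2^{j-1}<\mu_i\le2^j$. For each nonempty $E_j$, apply Lemma \ref{basic}(ii) to
$u_{E_j}$ with $\lambda=\rho|E_j|/n$. These values of $\lambda$ add up to at
most $\rho$. We obtain calendars $Z_j$ with
\begin{equation}\label{groups}
k(Z_j)\le m2^j
\qquad\text{and}\qquad
\sum_j(u_{E_j}\setminus Z_j)[x]\le\rho k_x\quad\text{for all }x.
\end{equation}

Give each pair $(i,I)$ of an active firm and an interval the weight $u_i(I)$. If
$i\in E_j$ and $I$ meets $Z_j$, call the pair \emph{marked}, and fix a period of
$I\cap Z_j$ as its \emph{mark}. Each active firm $i$ draws
$\lceil\mu_i/\varepsilon\rceil$ pairs, taking $(i,I)$ with probability
$u_i(I)/\mu_i$. All draws are independent. Let $D_i$ be the set of marks of the
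marked pairs drawn by $i$.

\emph{Setup cost.} Since $\mu_i>\varepsilon$, we always have
$k(D_i)\le2\kappa\mu_i/\varepsilon=2\rho\mu_i$. Let $R$ consist of the
$\lceil\rho\rceil$ members of $S$ with the largest values of $\mu_i$, or let
$R=S$ if $S$ has fewer members. Lemma \ref{own} gives $u_R[x]\le12k_x$ for all
$x$. By Lemma \ref{basic}(i), $\sum_{i\in R}\mu_i\le12g(S)$, and so
$k(D_R)\le24\rho g(S)$.

Every $i\in S\setminus R$ has $\mu_i\le12g(S)/\rho$. Its calendar $D_i$ is
therefore contained in some $Z_j$ with $2^j<24g(S)/\rho$. By \eqref{groups},
these sets $Z_j$ cost at most $48m\,g(S)/\rho\le48\rho g(S)$ in total. The first
inequality thus holds for every outcome.

\emph{Variable cost.} Fix $S$, put $\beta=\lceil g(S)\rceil\le2g(S)$, and let
$X$ be optimal for $S$. We have to bound the weight of the pairs $(i,I)$ with
$i\in S$ and $I\cap D_S=\varnothing$. By \eqref{groups}, those that are
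unmarked, or whose interval misses $X$, weigh at most
\begin{equation}\label{easy}
\|w_S\setminus X\|+\rho\,k(X)\le\rho\,g(S).
\end{equation}

Now consider all marked pairs $(i,I)$ with $i\in S$ and
$I\cap X\ne\varnothing$. Assign each to the first period $x$ of $I\cap X$.
Divide the pairs assigned to $x$ into two lists, according to whether or not the
mark precedes $x$. Order each list by increasing distance from the mark to $x$.
Since $|X|\le\beta$, we can add empty lists to have exactly $2\beta$ lists. They
do not depend on the draws.

If a pair in a list is drawn, its mark belongs to $D_S$. This mark lies in the
interval of that pair and in the intervals of all later pairs in the list. So
the pairs in list $r$ whose intervals miss $D_S$ belong to the longest initial
segment that contains no drawn pair. Let $\ell_r$ be the weight of this segment,
and say that $S$ \emph{fails} if $\sum_r\ell_r>26\rho\beta$.

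If $S$ fails, then $\sum_r\lfloor\ell_r/\rho\rfloor\ge24\beta$. Hence there are
integers $a_r\ge0$ with $\sum_ra_r=24\beta$ and $\ell_r\ge a_r\rho$ for all $r$.
There are at most $2^{26\beta}$ vectors of $2\beta$ nonnegative integers with
this sum.

Fix one such vector. The event that $\ell_r\ge a_r\rho$ for all $r$ requires
that, in each list, the shortest initial segment of weight at least $a_r\rho$
exists and contains no drawn pair. These segments do not depend on the draws. If
the pairs of firm $i$ in them weigh $v_i$, then
$\sum_{i\in S}v_i\ge24\rho\beta$, and the probability that none of their pairs
is drawn is
\[
\prod_{i\in S}\Bigl(1-\frac{v_i}{\mu_i}\Bigr)^{\lceil\mu_i/\varepsilon\rceil}
\le\exp\Bigl(-\frac1\varepsilon\sum_{i\in S}v_i\Bigr)\le e^{-24m\beta}.
\]
Since $m>\sqrt2$, we have $2^{26}\le e^{13m}$. Thus $S$ fails with probability
at most $e^{-11m\beta}$.

By Lemma \ref{common}(iii), the probability that some coalition of active firms
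fails is at most $\sum_{\beta\ge1}e^{-m\beta}<1$. Choose an outcome in which
none fails. Adding \eqref{easy}, we obtain
$\|u_S\setminus D_S\|\le\rho g(S)+26\rho\beta\le53\rho g(S)$ for every such
coalition.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{upper}
Every non-speculative SI-situation of type $(\gamma,\kappa)$ with $n$ firms has
a fully consolidated scheme of ratio at most
$200\,\gamma\min\{(\kappa n)^{1/3},\sqrt n\}$.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. Give the empty calendar to the firms without demand.
They affect no cost in the reduced situation, and a coalition made up of them
pays zero. For the other firms we find calendars $Y_i$ such that, for every
coalition $S$ of these firms,
\begin{equation}\label{goal}
k(Y_S)+\|w_S\setminus Y_S\|\le200\rho\,g(S).
\end{equation}

If $\kappa\ge\sqrt n$, then $\rho=\sqrt n$, and we take $Y_i=A_i$. By Lemma
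\ref{own}, $u_S[x]\le6nk_x/\rho=6\rho k_x$ for all $x$. Lemma \ref{basic}(i)
gives $\|w_S\setminus Y_S\|\le\|u_S\|\le6\rho g(S)$. The left side of
\eqref{goal} is then at most $78\rho g(S)$.

If $\kappa<\sqrt n$, take $Y_i=A_i\cup B$ for a settled firm and
$Y_i=A_i\cup B\cup D_i$ for an active firm. Let $S'$ and $S''$ be the sets of
settled and active members of $S$. Lemmas \ref{own}, \ref{common} and
\ref{random}, together with $g(S)\ge1$ and the monotonicity of $g$, give
\begin{align*}
k(Y_S)&\le k(A_S)+k(B)+k(D_{S''})\le(72+2+72)\rho\,g(S),\\
\|w_S\setminus Y_S\|&\le\|u_{S'}\setminus B\|+\|u_{S''}\setminus D_{S''}\|
\le(1+53)\rho\,g(S).
\end{align*}
This proves \eqref{goal}.

The scheme $Y^S=\bigcup_{i\in S}Y_i$ is fully consolidated. By \eqref{form} and
\eqref{goal}, $\widetilde F_S(Y^S)\le200\rho\,\widetilde c(S)$ for every
$S\subseteq N$. Each cost coefficient of $S$ lies between that of $N$ and
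$\gamma$ times that of $N$. Therefore
\[
F_S(Y^S)\le\gamma\widetilde F_S(Y^S)\le200\gamma\rho\,\widetilde c(S)
\le200\gamma\rho\,c(S).\qedhere
\]
\end{proof}

For fixed $\gamma$ and $\kappa$, speculative motives do not change the exponent.

\begin{corollary}\label{general}
Every SI-situation of type $(\gamma,\kappa)$ with $n$ firms has a fully
consolidated scheme of ratio at most $200\gamma\kappa n^{1/3}$. Hence, for fixed
$\gamma$ and $\kappa$, the supremum of the price of consolidation over these
situations is $\Theta(n^{1/3})$.
\end{corollary}

\begin{proof}
In the reduced situation, choose for each $t$ a period $s(t)$ that minimizes
$C_{st}$. Replace $p_t$ by $p'_t=C_{s(t),t}$, and replace every setup cost by
$\min_tk_t$. We use primes for the new situation. Carrying a unit directly
between two periods costs no more than carrying it through a third. Thus, for
all periods $t$ and $v$,
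\[
C_{s(t),v}\le C'_{tv}\le C_{tv}.
\]
In particular $p'_v\le C'_{tv}$, so the new situation is non-speculative. It has
type $(1,1)$. The same inequalities give $c'(S)\le\widetilde c(S)$ and
$\widetilde F_S(s(Y))\le\kappa F'_S(Y)$ for every calendar $Y$.

Apply Theorem \ref{upper} to the new situation, and replace each calendar $Y^S$
by its image $s(Y^S)$. Images preserve unions, so the resulting scheme is fully
consolidated. Its ratio in the original situation is at most
$200\gamma\kappa n^{1/3}$. The lower bound follows from Theorem \ref{lower}.
\end{proof}

\section{Consolidated schemes and stability}

A population monotonic allocation scheme (pmas) divides the cost of every
coalition among its members so that nobody pays more when the coalition grows
(Sprumont, 1990). Guardiola et al.\ (2021, Section 5) use equal division of
setup costs for this purpose. Their formula also applies to our calendars,
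although these need not be optimal.

\begin{proposition}
Let $(Y^S)$ be a fully consolidated scheme of finite ratio $\alpha$. For
$i\in S$ put
\[
y^S_i=\sum_{t:\,d^i_t>0}d^i_t\min_{s\in Y^S}C^S_{st}
+\sum_{t\in Y^{\{i\}}}\frac{k^S_t}{|\{j\in S:t\in Y^{\{j\}}\}|}.
\]
Then $(y^S)$ is a pmas of the game $S\mapsto F_S(Y^S)$. Moreover,
$\sum_{i\in S}y^R_i\le\alpha\,c(S)$ for all coalitions $S\subseteq R$.
\end{proposition}

\begin{proof}
Each period of $Y^S$ belongs to the calendar of some member of $S$, so
$\sum_{i\in S}y^S_i=F_S(Y^S)$. When $S$ grows, its calendar can only grow, no
cost coefficient increases, and no denominator decreases. Hence
$y^R_i\le y^S_i$ for $i\in S\subseteq R$. Summing over $S$ gives
$\sum_{i\in S}y^R_i\le F_S(Y^S)\le\alpha c(S)$.
\end{proof}

Thus every SI-game with $n$ firms and type $(\gamma,\kappa)$ is within a factor
$200\gamma\kappa n^{1/3}$ of a game that arises from fixed individual calendars
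and in which equal division of setup costs is population monotonic.

\section{Concluding Remarks}

We have treated consolidation as a requirement on ordering calendars. For
non-speculative situations with positive setup costs, we have determined its
worst-case price up to an absolute constant, as a function of the number of
firms, the heterogeneity of their costs and the variation of setup costs over
time. In the worst case, requiring each coalition to follow exactly the union of
its members' calendars costs only a constant factor more than requiring each
period to have a sponsor.

Three questions remain. The first is the exact dependence on $\kappa$ in the
presence of speculative motives. The second is whether the dependence on
$\gamma$ stays linear if every firm must have some demand. The third is whether
calendars with the guarantee of Theorem \ref{upper} can be found in polynomial
time, since the procedure in Lemma \ref{common} searches over all calendars.

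\end{document}
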